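# Robust First-Price Bidding under Independent Shifts: The Exact Price of Dependence and a Threshold for Root-T Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cheng, Feng and Zhou learn a first-price bidding policy from $T$ censored auctions at rate $T^{-1/2}$. Their objective $V_\rho$ is the worst-case reward over a Kullback–Leibler (KL) ball of radius $\rho$. At the center of the ball the bidder's context is independent of the highest competing bid, but the ball also contains dependent laws. We determine how far their guarantee can be improved when both marginals may shift and independence persists.

Let $W_R$ be the worst-case reward over the product laws within radius $R$. We compute the infimum of $V_\rho/W_R$ over all auctions and policies. It is zero if $\rho>R-\log(1+R)$. Otherwise it is the root $\gamma\in[1/(1+R),1]$ of $(1+R)(1-\gamma)+\log\gamma=\rho$.

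We then show that the improved objective can be much harder to learn. We keep their coverage assumption and their lower bound $\kappa$ on the probability of zero reward, and consider learners that choose from a prescribed class of bounded pseudo-dimension. For fixed parameters, the minimax sub-optimality gap for $W_R$ is $\Theta(1/\log T)$ if $\kappa<Re^{-R}$. It is $\Theta(T^{-1/2})$ if $Re^{-R}<\kappa<(1+R)e^{-R}$, and zero for larger $\kappa$.

## 1 Introduction

A bidder in first-price ad auctions decides how much to shade from past logs, and the market may move before her policy is deployed. Zhang, Cheng, Feng and Zhou [1] protect her against two kinds of movement: a change in the law $Q$ of her contexts, and a change in the law $P$ of the highest competing bid. They do so by maximizing the worst-case reward over a KL ball around $Q\times P$.

Their justification for the product form is that contexts are private to the bidder within a fixed market segment. If contexts are still private at deployment, the shifted law is a product too. Their ball, however, lets nature raise competing bids exactly when the bidder's private value is high. We ask how much reward this additional protection gives up, and whether that reward can be recovered from the same logs.

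**Main Contributions.** Write $V_\rho$ for the objective of [1] and $W_R$ for its restriction to product laws at radius $R$.

Theorem 1 gives the *exact worst-case ratio* $V_\rho/W_R$ for every pair of radii. In particular, every policy satisfies
$$V_R(\pi)\le W_R(\pi)\le(1+R)\,V_{R-\log(1+R)}(\pi).\tag{1}$$
The factor $1+R$ is optimal, and no finite factor works at any larger radius on the right. For small radii, dropping the dependent alternatives thus extends a reward guarantee from radius $\rho$ to at most about $\sqrt{2\rho}$, up to a factor tending to one.

Theorem 2 shows that *retuning the radius is not enough*. In an auction with two values, every maximizer of $V_\rho$ over all policies earns an arbitrarily small fraction of the best $W_R$. This holds simultaneously for all $\rho$ at which $V_\rho$ is not identically zero.

Theorems 3 and 4 locate a *statistical threshold*. The root-$T$ rates of [1] carry over to $W_R$ if the zero-reward mass $\kappa$ exceeds $Re^{-R}$. If $\kappa\le Re^{-R}$, no learner confined to the prescribed class has a polynomial worst-case rate. This lower bound needs only two policies, and it holds with $Q$ known and without censoring.

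**Related work.** *Robust bidding and policy learning.* The analysis in [1] rests on the KL duality of Hu and Hong [2]. Si et al. [3] prove root-$T$ upper and lower bounds for contextual bandits under a joint KL ball. The closest auction model with product ambiguity is that of Qu et al. [4], who place separate KL balls on the realized value and the competing bid. They choose a single bid, so their worst case splits into two separate problems. Here the bid depends on the shifted context, and the worst case does not split.

*Ambiguity sets that preserve independence.* Blanchet, Dolan and Lam [5] observe that a KL ball can be pessimistic when inputs are known to be i.i.d., and study rare events under that constraint. Chaouach, Oomen and Boskos [6] develop product ambiguity sets for the Wasserstein distance. Our ratio is in the spirit of the correlation gap of Agrawal et al. [7], who fix the marginals and obtain the constant $e/(e-1)$ for monotone submodular costs. In our problem the marginals move and dependence has an entropy cost. We know of no earlier exact comparison of the two KL objectives. Our examples adapt the familiar equal-revenue curve from pricing.

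*Rare events in KL balls.* A ball of radius $\rho$ can raise a small probability $p$ to about $\rho/\log(1/p)$; see [8, Section 4.1]. Small probabilities also drive the lower bounds of [9] for robust reinforcement learning. We use this known effect. For the joint ball, [1] shows that any positive zero-reward mass neutralizes it. For product laws we show that the mass must exceed $Re^{-R}$.

## 2 Model and Quantile Reformulation

### 2.1 Model Setup

We use the model of [1]. A context $x\sim Q$ has a known value $v(x)\in[0,1]$. The highest competing bid $m\sim P$ lies in $[0,1]$, has CDF $G$, and is independent of $x$. Put $J=Q\times P$. A policy is a measurable function with $0\le\pi\le v$, and its reward is
$$r_\pi(x,m)=(v(x)-\pi(x))\mathbf 1_{\pi(x)\ge m}.$$
The learner sees $T$ independent triples $(x_i,b_i,y_i)$, where $b_i=\pi_0(x_i)$ and $y_i=\max\{b_i,m_i\}$. She must return a member of a prescribed class $\Pi$. The *informative* case has $Q$ known, and the *uninformative* case has $Q$ unknown. Section 4 uses the two assumptions of [1].

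**Assumption 1.** *$Q(\pi_0(x)=0)\ge\varepsilon_0$ for a known $\varepsilon_0>0$.*

**Assumption 2.** *$J(r_\pi=0)\ge\kappa>0$ for all $\pi\in\Pi$.*

**Two Robust Objectives.** Let $D$ denote KL divergence. For $\rho\ge0$ and $R>0$, define
$$V_\rho(\pi)=\inf_{D(J'\|J)\le\rho}\mathbb E_{J'}r_\pi,\qquad W_R(\pi)=\inf_{D(Q'\|Q)+D(P'\|P)\le R}\mathbb E_{Q'\times P'}r_\pi.$$
KL divergence is additive over products, so $V_R\le W_R$. By [2] and [1, Lemma 1],
$$V_\rho(\pi)=\sup_{\alpha>0}\{-\alpha\log Z_\pi(\alpha)-\alpha\rho\},\qquad Z_\pi(\alpha)=\mathbb E_Je^{-r_\pi/\alpha}.\tag{2}$$
We evaluate a learned policy by $\mathrm{Gap}(\hat\pi)=\sup_{\pi\in\Pi}W_R(\pi)-W_R(\hat\pi)$.

### 2.2 Quantile Reformulation

Generate the competing bid as $m(t)=G^{-1}(1-t)$, with $t$ uniform on $(0,1)$. Let $s=v-\pi$ be the surplus and $h=1-G(\pi)$ the losing probability. The reward becomes
$$f(x,t)=r_\pi(x,m(t))=s(x)\mathbf 1_{t\ge h(x)},$$
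which is nondecreasing in $t$.

Let $q$ be a probability density with respect to $Q$, and let $p$ be one on $(0,1)$. Write $\mathrm{Ent}(q)=\mathbb E_Q[q\log q]$ and $\mathrm{Ent}(p)=\int p\log p$. Let $\mathcal K$ be the convex set of pairs with $\mathrm{Ent}(q)+\mathrm{Ent}(p)\le R$. A shift of $m$ lifts to a shift of $t$ with the same divergence, and a shift of $t$ induces a shift of $m$ with no larger divergence. Hence
$$W_R(\pi)=\inf_{(q,p)\in\mathcal K}\mathbb E_Q[qU_p],\qquad U_p(x)=\int_0^1f(x,t)p(t)\,dt.\tag{3}$$
We call $\mathbb E_Q[qU_p]$ the *value* of the pair, and write $Q',P'$ for the laws with densities $q,p$.

**Lemma 1 (Worst-Case Shifts Exist).** *The infimum in (3) is attained. It is zero if and only if $r_\pi$ vanishes almost everywhere on a rectangle of $J$-mass at least $e^{-R}$.*

We also need an elementary bound. If $\nu(E)\le e^{-a'}$, data processing gives
$$D(\nu'\|\nu)\ge a'\nu'(E)-H_2(\nu'(E)),\tag{4}$$
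where $H_2$ is binary entropy. For $0\le a<a'$, let $\eta(a,a')$ be the infimum of $\nu'(E^c)$ over all $\nu,\nu',E$ with $\nu(E)\le e^{-a'}$ and $D(\nu'\|\nu)\le a$. By (4), $\eta(a,a')>0$.

## 3 The Price of Dependent Alternatives

### 3.1 An Exponential-Moment Inequality

Problem (3) is bilinear, so the convex duality behind (2) does not apply. The next inequality takes its place, both here and in the statistical analysis.

**Lemma 2 (Exponential-Moment Inequality).** *If $W_R(\pi)>0$, there is $\beta\in(0,\infty)$ such that*
$$e^RZ_\pi(\beta)+\frac{W_R(\pi)}\beta\le1+R.\tag{5}$$

*Proof Sketch.* Nature may keep the highest fraction $z$ of competing bids and the worst fraction $e^{-R}/z$ of contexts. We average these shifts over $z$, with weights inversely proportional to the threshold at which contexts are discarded. A one-dimensional inequality bounds the average by an exponential moment. See Appendix B.1.

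### 3.2 The Exact Ratio

Put $\bar\rho(R)=R-\log(1+R)$. On $[1/(1+R),1]$, the function $\gamma\mapsto(1+R)(1-\gamma)+\log\gamma$ decreases strictly from $\bar\rho(R)$ to $0$. For $\rho\le\bar\rho(R)$, let $\gamma(\rho,R)$ be the point of this interval at which it equals $\rho$. For $\rho>\bar\rho(R)$, set $\gamma(\rho,R)=0$.

**Theorem 1 (Exact Price of Dependence).** *For all $\rho\ge0$ and $R>0$,*
$$\inf\frac{V_\rho(\pi)}{W_R(\pi)}=\gamma(\rho,R),$$
*where the infimum is over all auctions and policies with $W_R(\pi)>0$. If $\rho>\bar\rho(R)$, there is a finitely supported auction in which every policy has $V_\rho=0$ and some policy has $W_R>0$.*

*Proof Sketch.* The inequality $V_\rho\ge\gamma W_R$ follows from (2) and (5). For sharpness, give some contexts a small sure reward. Give the others a large surplus, and let them lose on the region under a hyperbola. A dependent shift can concentrate on the union of the sure-reward set and the losing region. A product shift cannot exploit the losing region without also producing some large rewards. See Appendix B.2.

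**Remark 1.** The ratio jumps from $1/(1+R)$ to zero at $\bar\rho(R)$. For $R=0.1$, the joint objective retains at least $10/11$ of $W_R$ up to radius $\bar\rho\approx0.0047$, and may retain nothing beyond it. The inequality $V_\rho\ge\gamma W_R$ passes to optimal values over any policy class. Its proof covers every bounded nonnegative reward that is nonincreasing in $m$.

### 3.3 Retuning the Radius

One might hope to maximize $W_R$ approximately by running the method of [1] at a well-chosen smaller radius. This can fail even with unlimited data.

**Theorem 2 (No Radius Suffices).** *For every $R>0$ and $\epsilon>0$, there is an auction with two values and four competing bids in which the constant policy $\pi^\circ\equiv1/2$ has $W_R(\pi^\circ)>0$ and the following holds. For every $\rho\ge0$ with $\sup_\pi V_\rho(\pi)>0$, every maximizer $\pi$ of $V_\rho$ over all policies satisfies*
$$W_R(\pi)\le\epsilon\,W_R(\pi^\circ).$$

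*Proof Sketch.* By (2), a maximizer applies one degree of risk aversion to all contexts. Any degree that protects the low value makes the high value give up nearly all of its surplus. See Appendix B.3.

## 4 Learning under Independent Shifts

### 4.1 Capping the Shift

We now learn $W_R$ directly. For $M>1$, a context law $\tilde Q$ and a function $\tilde G:[0,1]\to[0,1]$, define
$$W^M(\pi;\tilde Q,\tilde G)=\inf_{q,p}\ \mathbb E_{\tilde Q}\Big[q(x)s(x)\int_{1-\tilde G(\pi(x))}^1p(t)\,dt\Big].\tag{6}$$
Here $q$ is a density with respect to $\tilde Q$, the two entropies sum to at most $R$, and $q,p\le M$. The cap makes the objective stable under estimation error. The next lemma bounds the bias that it introduces.

**Lemma 3 (Bias of the Cap).** *Every policy satisfies*
$$0\le W^M(\pi;Q,G)-W_R(\pi)\le R/\log M.$$
*If $J(r_\pi=0)\ge\kappa>Re^{-R}$, the difference is zero whenever*
$$M\ge M_0:=\exp\Big(R+\frac{2(1+R)}{(\sqrt{\kappa e^R}-\sqrt R)^2}\Big).$$

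*Proof Sketch.* Above the threshold, Lemma 2 forces a worst-case product law to give zero reward with probability bounded below. This bounds the multiplier of its entropy constraint from below, and hence its densities from above. See Appendix C.1.

### 4.2 Learning Rule

We estimate $G$ by the protected ratio of [1].

**Algorithm 1** Robust Bidding under Independent Shifts

1. **Input:** the logs, the class $\Pi$, the radius $R$, the coverage bound $\varepsilon_0$ and a cap $M>1$.
2. Compute the empirical CDFs $L_T$ of the prices $y_i$ and $H_T$ of the bids $b_i$.
3. Set $\check G=L_T/\max\{H_T,\varepsilon_0\}$.
4. Set $\tilde Q=Q$ if $Q$ is known. Otherwise let $\tilde Q$ be the empirical context law $Q_T$.
5. **Return** $\hat\pi\in\Pi$ maximizing $W^M(\pi;\tilde Q,\check G)$ to within $1/T$.

### 4.3 Sub-optimality Bounds

We assume the usual measurability of suprema over $\Pi$.

**Theorem 3 (Upper Bound).** *Suppose Assumption 1 holds and $\Pi$ has pseudo-dimension at most $d$. For a universal constant $C$, Algorithm 1 satisfies*
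$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le\frac R{\log M}+\frac{CM}{\varepsilon_0\sqrt T}+CM^2\sqrt{\frac{d+1}T}.$$
*The first term can be removed if Assumption 2 holds with $\kappa>Re^{-R}$ and $M\ge M_0$. In the informative case the last term can be removed, and $\Pi$ may be arbitrary.*

**Theorem 4 (Lower Bound).** *Fix $R>0$ and $0<\kappa<(1+R)e^{-R}$. There is $c=c(R,\kappa)>0$ with the following property. For every sufficiently large $T$, there is a problem with known $Q$, baseline $\pi_0\equiv0$, a class $\Pi$ of two policies, and two candidate laws $P$, both satisfying Assumptions 1 and 2. Under one of these laws, any given learner that returns a member of $\Pi$, possibly at random, has*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\begin{cases}c/\log T,&\kappa<Re^{-R},\\ c/(\log T)^{11},&\kappa=Re^{-R},\\ c/\sqrt T,&\kappa>Re^{-R}.\end{cases}$$

*Proof Sketch.* The extremal example for Theorem 1 can have any zero-reward mass below $Re^{-R}$, yet a product shift gains nothing from that mass. Nature moves to the sure-reward contexts and has budget left over. She spends it on a competing bid of probability $1/T$, whose presence the logs cannot reliably reveal. Appendix C.3 gives this argument and the other two cases.

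Fix $R$, $\varepsilon_0$, $d\ge1$ and a known $\kappa$. Take $M=M_0$ above the threshold and $M=T^{1/8}$ otherwise. Theorems 3 and 4 give the following minimax rates for the worst class of pseudo-dimension at most $d$, whether or not $Q$ is known.

| Zero-reward mass | Minimax expected gap for $W_R$ |
|---|---|
| $\kappa<Re^{-R}$ | $\Theta(1/\log T)$ |
| $\kappa=Re^{-R}$ | between orders $(\log T)^{-11}$ and $(\log T)^{-1}$ |
| $Re^{-R}<\kappa<(1+R)e^{-R}$ | $\Theta(T^{-1/2})$ |
| $\kappa\ge(1+R)e^{-R}$ | $0$ |

For the last row, $Z_\pi(\beta)\ge\kappa$ contradicts (5), so every policy in $\Pi$ has $W_R=0$.

**Remark 2.** Since $\max_RRe^{-R}=1/e$, the root-$T$ guarantee survives at every radius exactly when $\kappa>1/e$. For $V_\rho$, any $\kappa>0$ suffices [1]. Shrinking the ambiguity set can therefore raise the sample size needed for accuracy $\epsilon$ from $O(\epsilon^{-2})$ to $\exp(\Omega(1/\epsilon))$.

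## 5 Conclusion

The dependent alternatives in [1] make the guarantee conservative, by an amount whose worst case Theorem 1 gives exactly. When $\kappa\le Re^{-R}$, they are also what makes a polynomial learning rate possible.

Three questions remain. We have not determined the logarithmic exponent at $\kappa=Re^{-R}$. The positive values of $\gamma$ are sharp for prescribed classes, whereas for the class of all policies we prove only that the threshold $\bar\rho(R)$ is sharp. Finally, problem (6) is nonconvex, and we make no claim about the running time of Algorithm 1.

## A Proofs in Section 2

### A.1 Proof of Lemma 1

Take a minimizing sequence $(q_n,p_n)$. Bounded entropy implies uniform integrability, so by the Dunford–Pettis theorem a subsequence converges weakly in $L^1$ to some $(q,p)$. Entropy is weakly lower semicontinuous, so $(q,p)\in\mathcal K$. The functions $U_{p_n}$ converge to $U_p$ pointwise and boundedly. Uniform integrability gives $\mathbb E_Q[q_n|U_{p_n}-U_p|]\to0$, and hence $(q,p)$ is a minimizer.

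If the minimum is zero, the reward vanishes almost everywhere on the rectangle where both shifted densities, of $x$ and of $m$, are positive. By Jensen's inequality, a density supported on a set of mass $a$ has entropy at least $\log(1/a)$. The rectangle therefore has mass at least $e^{-R}$. Conversely, conditioning on such a rectangle is an admissible product shift. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 2

**Lemma 4.** *Let $\phi:(0,1)\to[0,\infty)$ be bounded and nondecreasing, and let $F(z)=\int_0^z\phi$. For every probability density $\lambda$ on $(0,1)$,*
$$\int_0^1\min\{1,\lambda(z)F(z)\}\,dz\le1-\int_0^1e^{-\phi(z)}\,dz.$$

*Proof.* Assume $F(1)>0$, since otherwise both sides vanish. As $F$ is Lipschitz, the integral of $1/F$ diverges at the last zero of $F$. So there is $z_0\in(0,1)$ with $F_0:=F(z_0)>0$ and $\int_{z_0}^1dz/F(z)=1$.

We have the pointwise bound
$$\min\{1,\lambda F\}\le F_0\lambda+(1-F_0/F)\mathbf 1_{z>z_0}.$$
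For $z\le z_0$ it follows from $F\le F_0$. For $z>z_0$ the right side is a convex combination of $\lambda F$ and $1$. Integration gives $\int\min\{1,\lambda F\}\le1-z_0$.

It remains to prove $\int e^{-\phi}\le z_0$. Put $\sigma=\phi(z_0)>0$ and $\tau(z)=\int_{z_0}^z1/F$. For $z>z_0$, monotonicity gives
$$\log\frac{F(z)}{F_0}=\int_{z_0}^z\frac\phi F\le\phi(z)\tau(z).$$
Thus $F(z)e^{-\phi(z)}\le F_0e^{-(1-\tau(z))\sigma}$. Substituting $dz=F\,d\tau$,
$$\int_{z_0}^1e^{-\phi}\le F_0\,\frac{1-e^{-\sigma}}\sigma\le\int_0^{z_0}(1-e^{-\phi}).$$
The last step uses $\phi\le\sigma$ on $(0,z_0)$ and the concavity of $1-e^{-y}$. Rearranging finishes the proof. ∎

We now prove Lemma 2. Write $W=W_R(\pi)$ and $F_x(z)=\int_0^zf(x,t)\,dt$. For $z\in(e^{-R},1)$, put $a=e^{-R}/z$ and
$$u(z)=\inf\{u:Q(F_x(z)\le u)\ge a\}.$$
This quantile is measurable in $z$ and bounded. Choose $\theta(x)\in[0,1]$ with mean $a$, equal to $1$ where $F_x(z)<u(z)$ and to $0$ where $F_x(z)>u(z)$.

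The pair $q=\theta/a$, $p=\mathbf 1_{(0,z)}/z$ has total entropy at most $\log(1/(az))=R$. Its value is $e^R\mathbb E_Q[\theta F_x(z)]$. Therefore
$$e^{-R}W\le\mathbb E_Q[\theta F_x(z)]=\mathbb E_Q\min\{F_x(z),u(z)\}-(1-e^{-R}/z)\,u(z).\tag{7}$$
In particular $u(z)\ge e^{-R}W>0$. Define $\beta\in(0,\infty)$ by $1/\beta=\int_{e^{-R}}^1dz/u(z)$.

Divide (7) by $u(z)$ and integrate over $(e^{-R},1)$. For each $x$, apply Lemma 4 with $\phi=f(x,\cdot)/\beta$ and with $\lambda=\beta/u$ on $(e^{-R},1)$, extended by zero. This gives
$$e^{-R}W/\beta\le\big(1-Z_\pi(\beta)\big)-(1-e^{-R})+Re^{-R},$$
which is (5). ∎

### B.2 Proof of Theorem 1

**The Inequality.** Let $\rho\le\bar\rho(R)$, $\gamma=\gamma(\rho,R)$ and $W=W_R(\pi)>0$. Take $\beta$ from Lemma 2. The bound $\log y\le\gamma y-1-\log\gamma$ and (5) give
$$R+\log Z_\pi(\beta)\le\gamma(1+R-W/\beta)-1-\log\gamma.$$
By the definition of $\gamma$, this says $-\log Z_\pi(\beta)\ge\rho+\gamma W/\beta$. Taking $\alpha=\beta$ in (2) yields $V_\rho(\pi)\ge\gamma W$.

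**Sharpness up to the Threshold.** The following lemma is also used in Appendix C.3.

**Lemma 5.** *Let $Q$ be uniform on $[0,1]$, let $x_0\in(0,1)$ and let $R'>R$. Suppose $s(x)=1/2$ and $h(x)\le e^{-R'}/x$ for all $x>x_0$. Let $\mu>0$ satisfy $3\sqrt\mu<\eta(R,R')$. Then every pair in $\mathcal K$ with value below $\mu$ has $U_p(x)\ge\sqrt\mu/2\ge\mu$ for all $x>x_0$.*

*Proof.* Since $\eta\le1$, we have $\sqrt\mu/2\ge\mu$. Choose $\tau\in(0,1)$ with $\int_\tau^1p=\sqrt\mu$, and put $x_1=e^{-R'}/\tau$. For $x>\max\{x_0,x_1\}$ we have $h(x)\le\tau$, so $U_p(x)\ge\sqrt\mu/2$. It suffices to show $x_1\le x_0$.

If $x_1>x_0$, Markov's inequality gives $Q'(x>x_1)\le2\sqrt\mu$. The rectangle $\{x\le x_1\}\times(0,\tau)$ then has shifted mass at least $1-3\sqrt\mu$ and nominal mass at most $e^{-R'}$. This contradicts the definition of $\eta$. ∎

For $\rho=0$, a constant positive reward gives ratio one. Let $0<\rho\le\bar\rho(R)$. Fix $g\in(\gamma,1)$, and put $A=(1-g)/g<R$ and $x_0=e^{-A}$. Choose $R'>R$ so close to $R$ that
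$$(1+R')(1-g)+\log g<\rho.$$
Take $Q$ and $\mu$ as in Lemma 5, and set
$$(s(x),h(x))=\begin{cases}(\mu,\ 0),&x\le x_0,\\(1/2,\ e^{-R'}/x),&x>x_0.\end{cases}\tag{8}$$
This is realized by $P$ uniform on $[0,1/2]$, the policy $\pi=(1-h)/2$ and the value $v=\pi+s$.

By Lemma 5, a pair with value below $\mu$ would have $U_p\ge\mu$ everywhere, which is impossible. Thus $W_R(\pi)\ge\mu$.

The set $\{x\le x_0\}$ has mass $e^{-A}$, and the zero-reward set has mass $Ae^{-R'}$. Let $J'$ mix the conditional laws of $J$ on these disjoint sets with weights $g$ and $1-g$. Its mean reward is $g\mu$, and
$$D(J'\|J)=g\log\frac g{e^{-A}}+(1-g)\log\frac{1-g}{Ae^{-R'}}=(1+R')(1-g)+\log g<\rho.$$
Hence $V_\rho(\pi)/W_R(\pi)\le g$. Now let $g\downarrow\gamma$.

**Sharpness beyond the Threshold.** For $n\ge2$, put $a=Rn/(n-1)>R$. Let $v(x)=x$, and let $x$ and $m$ lie in $\{0,1/n,\dots,1\}$ with
$$Q(x\le j/n)=e^{-a(1-j/n)},\qquad P(m\ge j/n)=e^{-aj/n}.\tag{9}$$
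Every policy earns zero on $\{m\ge x\}$. Summing over the values of $x$,
$$J(m\ge x)=e^{-a}\big[1+n(1-e^{-a/n})\big]\longrightarrow(1+R)e^{-R}=e^{-\bar\rho(R)}.\tag{10}$$
If $\rho>\bar\rho(R)$, this mass exceeds $e^{-\rho}$ for large $n$. Conditioning on the event shows that $V_\rho$ vanishes for every policy.

The policy $(x-1/n)_+$ earns $1/n$ on $\{m<x\}$. Any rectangle inside $\{m\ge x\}$ lies in some $\{x\le j/n\}\times\{m\ge j/n\}$, whose mass is $e^{-a}<e^{-R}$. By Lemma 1, this policy has $W_R>0$. ∎

### B.3 Proof of Theorem 2

Put $g=1-e^{-R/2}$. We choose $\delta>0$ small, and then $\mu>0$ small in terms of $R$ and $\delta$. The value is *high*, equal to $1$, with probability $g$. Otherwise it is *low*, equal to $1/2+\mu$. With $b^*=1-\mu/\sqrt\delta$, the competing bid lies in $\{0,1/2,b^*,1\}$ and
$$G(0)=g,\qquad G(1/2)=1-e^{-R}+\delta,\qquad G(b^*)=1-e^{-R}+2\delta.$$

**The Constant Policy.** The bid $1/2$ loses with nominal probability $e^{-R}-\delta$. Under any admissible shift it therefore wins with probability at least some $\eta_\delta>0$ that does not depend on $\mu$.

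If $Q'(\text{high})\ge g/2$, the reward is at least $g\eta_\delta/4$, which exceeds $\mu$ for small $\mu$. Otherwise Pinsker's inequality gives $D(Q'\|Q)\ge g^2/2$. The bid then wins with probability at least $c_R:=\eta(R-g^2/2,R)$, and its surplus is at least $\mu$. Hence $W_R(\pi^\circ)\ge c_R\mu$.

**The Maximizers of $V_\rho$.** Let $\pi$ be a maximizer with $V_\rho(\pi)>0$. If it bids below $1/2$ at the low value, it earns zero on $\{\text{low}\}\times\{m>0\}$. This rectangle has mass $e^{-R}$, so $W_R(\pi)=0$.

Suppose instead that it bids at least $1/2$ at the low value, where its surplus is then at most $\mu$. We must have $\rho>0$, because bidding zero there earns at least $g/2>\mu$ in nominal expectation.

The objective in (2) tends to $0$ as $\alpha\downarrow0$ and to $-\infty$ as $\alpha\to\infty$. It therefore has a maximizer $\alpha\in(0,\infty)$. The policy $\pi$ must minimize $Z_\pi(\alpha)$, so at each value its bid maximizes the score
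$$G(b)\big(1-e^{-(v-b)/\alpha}\big).$$
At the low value, comparison with the bid zero gives
$$\frac\mu\alpha\ge g\big(1-e^{-1/(2\alpha)}\big)\ge\frac g{1+2\alpha}.$$
Thus $\alpha\le2\mu/g$ once $\mu\le g/4$.

At the high value, $b^*$ now scores at least $(G(1/2)+\delta)(1-e^{-g/(2\sqrt\delta)})$. For small $\delta$ this exceeds $G(1/2)$, which bounds the score of every lower bid. So $\pi$ has surplus at most $\mu/\sqrt\delta$ at both values.

Take $q=1$ and $p$ uniform on $(0,e^{-R})$. Then $m=1$, and the reward is zero, except with probability $2\delta e^R$. Hence $W_R(\pi)\le2e^R\mu\sqrt\delta$. It remains to choose $\delta$ with $2e^R\sqrt\delta\le\epsilon c_R$. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 3

Let $\psi(y)=y\log y-y+1$. This function is convex, is minimized at $1$, and satisfies $\psi(y)\ge(1-\sqrt y)^2$. Also $\mathrm{Ent}(q)=\mathbb E_Q\psi(q)$.

**The General Bound.** The lower bound is immediate. For the upper bound, replace $q$ by $\min\{q,M\}+\vartheta(1-q)_+$, where $\vartheta\in[0,1]$ restores total mass one. Such a $\vartheta$ exists because $\mathbb E_Q(q-M)_+\le\mathbb E_Q(1-q)_+$.

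Every value of $q$ moves toward $1$, so the entropy does not increase. Since $\psi(y)\ge(y-M)_+\log M$, the change in total variation is
$$\mathbb E_Q(q-M)_+\le\mathrm{Ent}(q)/\log M.$$
Do the same for $p$. Rewards lie in $[0,1]$, so the value rises by at most $R/\log M$.

**Reduction of the Second Claim.** Write $W=W_R(\pi)$ and $k=J(r_\pi=0)\ge\kappa>Re^{-R}$. If $W=0$, conditioning on the rectangle of Lemma 1 gives a minimizer with densities at most $e^R$.

Assume $W>0$. Let $(q,p)$ be a minimizer, put $w(x,t)=q(x)p(t)$, and let $\zeta=(Q'\times P')(f=0)$. We show that $q,p\le M_0$.

**A Lower Bound on $\zeta$.** Take $\beta$ from Lemma 2. The tangent-line inequality for the exponential gives
$$e^{R-f/\beta}\ge w\,(1+R-f/\beta-\log w),$$
with $0\log0=0$. On $\{f=0\}$ the two sides differ by exactly $e^R\psi(e^{-R}w)$. Integrate under the nominal law, use $\int w\log w\le R$, and apply Jensen's inequality on $\{f=0\}$. We obtain
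$$e^RZ_\pi(\beta)\ge1-\frac W\beta+e^Rk\,\psi\Big(\frac\zeta{e^Rk}\Big)\ge1-\frac W\beta+\big(\sqrt{e^Rk}-\sqrt\zeta\big)^2.$$
By (5), the last square is at most $R$. Therefore
$$\zeta\ge\zeta_0:=(\sqrt{\kappa e^R}-\sqrt R)^2>0.\tag{11}$$

**First-Order Conditions.** Put $U=U_p$ and $\Phi(t)=\mathbb E_{Q'}f(x,t)$. Then $\mathbb E_{Q'}U=\mathbb E_{P'}\Phi=W$. Differentiating along segments in $\mathcal K$ shows that $(q,p)$ minimizes the linear functional
$$(\tilde q,\tilde p)\mapsto\mathbb E_Q[\tilde qU]+\int\tilde p\,\Phi$$
over $\mathcal K$. This problem is convex and $(1,1)$ is strictly feasible, so its entropy constraint has a multiplier $\alpha\ge0$.

If $\alpha>0$, the Gibbs variational principle gives
$$\log q=\mathrm{Ent}(q)+\frac{W-U}\alpha,\qquad\log p=\mathrm{Ent}(p)+\frac{W-\Phi}\alpha.\tag{12}$$
If $\alpha=0$, then $Q'$ and $P'$ concentrate where $U$ and $\Phi$ equal their essential infima. In that case $U=\Phi=W$ almost surely under the shifted laws. Using $y\log(1/y)\le1/e$, we obtain in both cases
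$$\mathbb E_{Q'}(U-W)_+\le\alpha\big(\mathrm{Ent}(q)+e^{-1}\big),\qquad\mathbb E_{P'}(\Phi-W)_+\le\alpha\big(\mathrm{Ent}(p)+e^{-1}\big).\tag{13}$$

**A Lower Bound on $\alpha$.** Let $z(x)=P'(f(x,t)=0)$, so that $U=s(1-z)$ and $\mathbb E_{Q'}z=\zeta$. Draw $t,t'$ independently from $P'$. Each $f(x,\cdot)$ is nondecreasing, so the differences $f(x,t)-f(x,t')$ have a common sign for all $x$. Hence
$$2\,\mathbb E_{Q'}[Uz]=\mathbb E|f(x,t)-f(x,t')|=\mathbb E|\Phi(t)-\Phi(t')|\le4\,\mathbb E_{P'}(\Phi-W)_+.$$
Also $\mathbb E_{Q'}(W-U)_+=\mathbb E_{Q'}(U-W)_+$. With (13), this gives
$$W\zeta\le\mathbb E_{Q'}[Uz]+\mathbb E_{Q'}(W-U)_+\le\alpha(2R+3/e)\le2\alpha(1+R).$$
By (11), $\alpha>0$ and $W/\alpha\le2(1+R)/\zeta_0$. Since $U,\Phi\ge0$, equation (12) yields $q,p\le M_0$. ∎

### C.2 Proof of Theorem 3

By the choice of $\hat\pi$, the gap is at most the bias in Lemma 3, plus $1/T$, plus
$$2\sup_{\pi\in\Pi}\big|W^M(\pi;\tilde Q,\check G)-W^M(\pi;Q,G)\big|.$$

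**Error in $G$.** The feasible set in (6) does not depend on $\tilde G$. As $p\le M$, replacing $\check G$ by $G$ changes the objective by at most $M\|\check G-G\|_\infty$. Let $L$ and $H$ be the population CDFs of prices and logged bids. By [1, Section 4.1 and Eq. (46)], $\check G$ takes values in $[0,1]$ and
$$\|\check G-G\|_\infty\le\big(\|L_T-L\|_\infty+\|H_T-H\|_\infty\big)/\varepsilon_0.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [10] bounds the expectation by $C/(\varepsilon_0\sqrt T)$. This settles the informative case.

**Error in $Q$.** Fix $\pi$ and a feasible $p\le M$, and put $R_1=R-\mathrm{Ent}(p)$. If $R_1>0$, the density $q=1$ is strictly feasible. For either $\tilde Q=Q$ or $\tilde Q=Q_T$, Lagrange duality writes the infimum over $q$ as
$$\sup_{\alpha\ge0,\ \nu\in\mathbb R}\big\{\nu-\alpha R_1+\mathbb E_{\tilde Q}\ell_{\alpha,\nu}(U_p)\big\},\qquad\ell_{\alpha,\nu}(y)=\min_{0\le w\le M}\{w(y-\nu)+\alpha w\log w\}.$$
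If $R_1=0$, the infimum is $\mathbb E_{\tilde Q}\ell(U_p)$ with $\ell(y)=y$.

Each of these functions $\ell$ is concave, nondecreasing and $M$-Lipschitz. On $[0,1]$ it equals $\ell(1)-\int(u-y)_+\,d\Lambda(u)$ for a positive measure $\Lambda$ on $[0,1]$ of mass at most $M$. Replacing $Q_T$ by $Q$ thus changes the objective by at most
$$M\sup_{\pi\in\Pi,\ p\le M,\ u\in[0,1]}\big|(\mathbb E_{Q_T}-\mathbb E_Q)(u-U_p)_+\big|.$$
By symmetrization and contraction [11, Theorem 4.12], the expected supremum is at most $4T^{-1/2}+4\mathscr R_T(\{U_p\})$. Here $\mathscr R_T$ is the absolute Rademacher complexity, and the class ranges over both $\pi$ and $p$.

Since $U_p(x)=\int r_\pi(x,m(t))p(t)\,dt$ and $p\le M$, moving the supremum inside the integral gives
$$\mathscr R_T(\{U_p\})\le M\sup_m\mathscr R_T(\{r_\pi(\cdot,m):\pi\in\Pi\}).$$
For each $m$, the last class is $[0,1]$-valued and has pseudo-dimension at most $5d$ [1, Appendix C.2.1]. The covering bound and entropy integral used there bound its complexity by $C\sqrt{(d+1)/T}$. This gives the last term of the theorem. ∎

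### C.3 Proof of Theorem 4

With $\pi_0\equiv0$, Assumption 1 holds and the logs reveal every $m_i$. In each case below, $Q$, $v$ and $\Pi$ are the same under the two candidate laws.

**The Case $\kappa<Re^{-R}$.** Choose $0<A<R<R'<R''$ with $Ae^{-R''}\ge\kappa$. Put $x_0=e^{-A}$, and choose $\mu$ as in Lemma 5 for $R'$. Let $P_1$ and $\pi_1$ be the competing-bid law and the policy of (8), with $R''$ in place of $R'$. Put
$$\epsilon=\frac{R-A}{2\log T},\qquad b^*=\frac12+\mu\epsilon.$$
Let $\pi_2$ bid $b^*$ on $[0,x_0]$ and agree with $\pi_1$ elsewhere. Let $P_2$ be the mixture of $P_1$, with weight $1-1/T$, and a point mass at $b^*$.

Passing from $P_1$ to $P_2$ raises each losing probability on $(x_0,1]$ by an amount in $[0,1/T]$. Assumption 2 therefore holds under both laws. For large $T$, Lemma 5 applies to both policies under both laws. We claim that
$$\begin{aligned}&\text{under }P_1:&&W_R(\pi_1)\ge\mu,&&W_R(\pi_2)\le\mu(1-\epsilon);\\&\text{under }P_2:&&W_R(\pi_2)\ge\mu(1-\epsilon),&&W_R(\pi_1)\le\mu(1-2\epsilon).\end{aligned}\tag{14}$$
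The lower bounds follow from Lemma 5, because the policy in question always wins on $[0,x_0]$.

For the upper bounds, condition $Q$ on $[0,x_0]$ at cost $A$. Under $P_2$, also replace the competing-bid law by its mixture with the point mass at $b^*$, giving the point mass weight $2\epsilon$. By convexity of KL divergence, this costs at most $2\epsilon\log T=R-A$.

Choosing the wrong policy thus costs at least $\mu\epsilon$. For $T\ge2$,
$$P_2^{\otimes T}\ge(1-1/T)^TP_1^{\otimes T}\ge\tfrac14P_1^{\otimes T}.$$
If a learner selects $\pi_1$ with probability $a$ under $P_1$, her two error probabilities are $1-a$ and at least $a/4$. One of them is at least $1/5$. Her expected gap under that law is at least $\mu\epsilon/5$.

**The Case $\kappa=Re^{-R}$.** Constants $C$ below depend only on $R$. Let $\delta=c_0/\log^2T$ for a small constant $c_0$, and repeat the construction with
$$A=R-\delta,\qquad R'=R+\delta/2,\qquad R''=R+\delta,\qquad\mu=\delta^4.$$
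For large $T$, inequality (4) gives $\eta(R,R')\ge4\delta^2$, and also $e^{-R''}+1/T\le e^{-R'}$. So Lemma 5 still applies.

On $S=[0,2\delta]\subset[0,x_0]$, change the value to $1/4+2\mu$ and let both policies bid $1/4$. The zero-reward mass is now at least
$$(R-\delta)e^{-R-\delta}+\delta\ge Re^{-R}-(1+R)e^{-R}\delta+\delta\ge Re^{-R}.$$

Consider a pair in $\mathcal K$ with value below $\mu$. Lemma 5 and Markov's inequality give $Q'(x>x_0)\le2\delta^2$. Apply the inequality $\mathrm{Ent}(q)\ge\mathbb E_{Q'}\xi-\log\mathbb E_Qe^\xi$ to $\xi=\mathbf 1_S-\log(1/\delta)\mathbf 1_{x>x_0}$. This yields
$$\mathrm{Ent}(q)\ge Q'(S)-2\delta^2\log(1/\delta)-\log(x_0+5\delta)\ge Q'(S)+R-C\delta.$$
Thus $Q'(S)+\mathrm{Ent}(p)\le C\delta$. By Pinsker's inequality, $U_p\ge\mu(1-C\sqrt\delta)$ on $S$. The lower bounds in (14) therefore fall by at most $C\mu\delta^{3/2}$.

The same shifts as before show that the upper bounds in (14) rise by at most $2\delta\mu\epsilon/x_0\le C\mu\delta^{3/2}$. Now $\delta^{3/2}=2\sqrt{c_0}\,\epsilon$. For small enough $c_0$, the wrong policy still costs at least $\mu\epsilon/2$, which has order $(\log T)^{-11}$. The testing argument is unchanged.

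**The Case $Re^{-R}<\kappa<(1+R)e^{-R}$.** Take the auction (9). By (10), we can fix $n$ with $J(m\ge x)\ge\kappa$. Let $\omega\in(0,1)$ be chosen below, and put $\bar\theta=\arcsin1<2$.

For $\theta\in[0,\bar\theta]$, let $B$ be an independent Bernoulli variable with mean $\sin^2\theta$. Let $P_\theta$ be the law of $\min\{1,m+\omega B/n\}$. Assumption 2 holds under every $P_\theta$. The policies
$$\pi_1(x)=(x-1/n)_+,\qquad\pi_2(x)=(x-(1-\omega)/n)_+$$
earn $n^{-1}\mathbf 1_{m+B/n<x}$ and $(1-\omega)n^{-1}\mathbf 1_{m<x}$, respectively.

By the lifting argument before (3), we may compute $W_R$ by shifting the law of $(m,B)$. Hence the value $w(\theta)$ of $W_R(\pi_1)$ under $P_\theta$ does not depend on $\omega$ and lies in $[0,w(0)]$. Likewise, $W_R(\pi_2)=(1-\omega)w(0)$ for every $\theta$.

Appendix B.2 shows that $w(0)>0$. At $\theta=\bar\theta$, the policy $\pi_1$ earns nothing on $\{x\le1/n\}$, which has mass $e^{-R}$. Thus $w(\bar\theta)=0$.

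Divide $[0,\bar\theta]$ into $N=\lceil4\sqrt T\rceil$ equal intervals. The endpoints $\theta,\theta'$ of one of them satisfy $w(\theta)-w(\theta')\ge w(0)/N$. Choose $\omega$ so that $(1-\omega)w(0)$ is the midpoint of these two values. The better policy then differs between $P_\theta$ and $P_{\theta'}$, and the wrong choice costs at least $w(0)/(2N)$.

Even if $B$ is revealed in every round, the two samples have Hellinger affinity $\cos^T(\theta-\theta')\ge7/8$. Their total variation distance is therefore at most $\sqrt{15}/8<1/2$. Every learner errs with probability at least $1/4$ under one of the two laws, where her expected gap is at least $w(0)/(8N)$. ∎
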